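# The Approximation Threshold for Minimum-Weight Connected k-Subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of choosing $k$ nodes of least total weight that induce a connected subgraph of an undirected graph with non-negative node weights. We give a deterministic polynomial time algorithm with approximation ratio $\ln k+O(\ln\ln k)$. The leading constant is best possible unless P = NP. The earlier guarantees for general graphs were $k$ and $O(\log n)$, where $n$ is the number of nodes. Our bound extends to the quota and prize-collecting versions of the problem, with $k$ replaced by the number of nodes that carry a profit or a penalty.

## 0 Introduction

In the *Connected k-Subgraph* minimization problem we are given an undirected graph on $n$ nodes with non-negative node weights. We must select $k$ nodes, of least total weight, that induce a connected subgraph. Hochbaum and Pathria [HP94] came to the problem through the selection of contiguous sites in off-shore drilling and forestry. They proved it NP-hard, solved it on trees, and gave a $k$-approximation algorithm for general graphs, noting that this guarantee might not be satisfactory. We determine the best guarantee that polynomial time allows, up to lower order terms.

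The problem is now also called *node-weighted k-MST*. The best earlier ratio that we know of for general graphs is $O(\log n)$. It comes from the approach of Moss and Rabani [MR07], whose prize-collecting subroutine was replaced with a correct one by Könemann, Sadeghian and Sanità [KSS13] (see also [BHL13]). Byrka, Lewandowski and Spoerhase [BLS18] obtained $4+\varepsilon$ on planar graphs. For *node-weighted Steiner Tree*, where the nodes to be connected are specified in advance, Klein and Ravi [KR95] achieved $2\ln m$ for $m$ terminals. Guha and Khuller [GK99] lowered the constant to $1.35+\varepsilon$.

We obtain the ratio $\ln k+O(\ln\ln k)$. The usual route to such a result relaxes the cardinality constraint with a Lagrange multiplier and then combines two solutions. Used as a black box, it loses a factor of $4/3$ even for covering problems [Mes08, BLS18], so it cannot give the right constant. We instead solve a linear program and scale its solution up by about $1+1/\ln k$. The nodes that are then fully connected to a root can be joined to it at $\ln k+O(1)$ times the optimal weight. On the other nodes the scaling creates a small surplus. We show that this surplus is enough to collect the missing nodes at only $O(\ln\ln k)$ times the optimal weight. All of the constant factor losses fall on this second term.

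Section 1 gives the lower bound, which is a standard reduction. Section 2 develops the two rounding procedures. In Section 3 we combine them into the approximation algorithm, and Section 4 is a summary.

## 1 Problem Complexity

For every fixed $\gamma>0$, it is NP-hard to approximate unweighted *Set Cover* on $\nu$ elements within a factor of $(1-\gamma)\ln\nu$ [DS14, Mos15]. The reduction from *Set Cover* to node-weighted connection problems is well known (see [KR95]). We include a version that preserves the leading constant.

**Theorem 1.1** *Let $0<\gamma<1$ be fixed. Unless P = NP, no polynomial time algorithm approximates the Connected k-Subgraph minimization problem within $(1-\gamma)\ln k$ for all large $k$, even on bipartite graphs with $\{0,1\}$ node weights.*

**Proof:** Take an instance of *Set Cover* with $\nu\ge 2$ elements and optimum $s$, and let $M=\lceil 8/\gamma\rceil$. Create a node of weight 1 for each set, and one node of weight 0 adjacent to all of these. For each element create $M$ copies of weight 0, each adjacent to the sets containing that element. Put $k=M\nu$. An optimal cover yields a connected subgraph of weight $s$ with more than $k$ nodes, and hence a connected $k$-subgraph of weight at most $s$.

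Conversely, a connected $k$-subgraph of weight $z$ has $z\ge1$ set nodes. It therefore has at least $M\nu-z-1$ copies of elements, each adjacent to one of those set nodes. At most $(z+1)/M$ elements are left uncovered, so we can find a cover of size at most $(1+2/M)z$. If $z\le(1-\gamma)s\ln k$, this size is at most $(1-\gamma/2)s\ln\nu$ for large $\nu$. ■

## 2 Rounding Fractional Solutions

### 2.1 The Quota Problem

We work with a more general problem.

**Instance:** *An undirected graph with rational node weights $w(v)\ge0$, integer node profits $p(v)\ge0$, and a positive integer $Q$.*

**Optimization Problem:** *Select a connected set of nodes with total profit at least $Q$ and least total weight.*

We assume that a feasible set exists and write OPT for the optimal weight. The *Connected k-Subgraph* minimization problem is the case of unit profits and $Q=k$, since surplus nodes can be removed as leaves of a spanning tree. For any function $f$ on nodes, $f(S)$ denotes its sum over $S$.

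Call the given nodes *ordinary*. To each node of positive profit attach a new leaf of weight 0, called a *terminal*, and move the profit to this leaf. Attach one further leaf $r$ of weight 0, the *root*, to an ordinary node that will be chosen in Section 3. Throughout this section the resulting graph is assumed to be connected.

Let $d(u,v)$ be the least total weight of the *interior* nodes of a path from $u$ to $v$, with $d(v,v)=0$. For a set $C$, let $d(C,v)=\min_{u\in C}d(u,v)$.

Let $x_v\ge0$ be given for each ordinary node $v$, with $x_v=0$ elsewhere, and let $y_a\in[0,1]$ be given for each terminal $a$. We say that $x$ *supports* $y$ if, for each terminal $a$ separately, there is a flow of value $y_a$ from $a$ to $r$ that sends at most $x_v$ through each ordinary node $v$. This condition is a linear system of polynomial size. Write $w\cdot x=\sum_v w(v)x_v$.

Decomposing the flow into paths gives the one consequence that we need. For any $f\ge0$,

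$$\text{if the interior of every } a\text{–}r \text{ path has } f\text{-weight at least } 1,\text{ then }\ \sum_v f(v)x_v\ge y_a. \tag{1}$$

### 2.2 Algorithm for Fully Connected Terminals

Suppose that $x$ supports $y$, and let $A$ be a non-empty set of terminals with $y_a=1$. We use the greedy spider algorithm of [KR95], but divide the cost of a spider by the number of merges it makes rather than by its number of legs. The original algorithm was compared with a fractional solution, with a larger constant, in [GMNS99].

Maintain a partition of $A\cup\{r\}$ into *classes*, initially singletons. A *spider* consists of an ordinary node $v$ and $j\ge2$ distinct classes $C_1,\dots,C_j$. Its *price* is

$$\frac{w(v)+\sum_{i=1}^j d(C_i,v)}{j-1}.$$

While there is more than one class, take a spider of least price, select $v$ and a shortest path from each $C_i$ to $v$, and unite the $j$ classes. Such a spider is found by sorting the classes by distance from each $v$. Only terminals and $r$ belong to classes, and the distances $d$ never change.

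**Theorem 2.1** *The algorithm returns a connected set containing $A\cup\{r\}$ whose weight is at most $(\ln|A|+9)\,w\cdot x$.*

**Proof:** A spider that is available after a merge gives one of the same price before the merge, so successive prices do not decrease. For $t>0$, consider the partition reached after all spiders of price at most $t$ have been selected. Let $n(t)$ be the number of its classes that do not contain $r$. The weight returned is at most $\int_0^\infty n(t)\,dt$.

Every spider on this partition has price greater than $t$. Thus, for each ordinary $v$ and any $j\ge2$ classes,

$$\sum_{i=1}^j\bigl(t-d(C_i,v)\bigr)<w(v)+t. \tag{2}$$

The weak inequality also holds for $j=1$. Let $v_0$ be the neighbor of $r$, and let $C$ be a class with $r\notin C$. Applying (2) to $C$ and the class of $r$ gives

$$d(C,v_0)+w(v_0)>t. \tag{3}$$

For such a class $C$ and an ordinary node $v$, abbreviate $d=d(C,v)$ and $w=w(v)$, and define

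$$f_C(v)=\begin{cases} w/t, & \text{if } d+w\le t/3,\\ 1-d/t, & \text{if } d\le t/3<d+w \text{ and } w\ge t,\\ 1, & \text{if } d\le t/3<d+w \text{ and } w<t,\\ 0, & \text{if } d>t/3.\end{cases}$$

On any path from a terminal of $C$ to $r$, let $v$ be the first interior node with $d(C,v)+w(v)>t/3$. It exists by (3). It has $d(C,v)\le t/3$, so $f_C(v)\ge 1-d(C,v)/t$. The interior nodes before $v$ fall under the first case and have total weight at least $d(C,v)$. The path therefore has $f_C$-weight at least 1, and (1) gives

$$n(t)\le\sum_v x_v\sum_C f_C(v).$$

Fix $v$, and let $\delta=d(A\cup\{r\},v)$, which does not depend on $t$. We bound the inner sum in three ranges.

- If $t\le w$, only the second case contributes. By (2) the sum is at most $w/t+1$.
- If $w<t\le3w$, then by (2) at most two classes are within distance $t/3$ of $v$. The sum is at most 2.
- If $t>3w$, then by (2) at most one class, counting that of $r$, is within distance $t/3$ of $v$. Its distance must be $\delta$. The sum is at most 1 when $3\delta\le t<3\delta+3w$, and at most $w/t$ otherwise.

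Hence the inner sum is at most $w/t+g_v(t)$, where $g_v\ge0$ and $\int g_v\le w+4w+3w=8w$. With $\ell=w\cdot x$, we obtain

$$n(t)\le \ell/t+g(t),\qquad g\ge 0,\qquad \int_0^\infty g(t)\,dt\le8\ell.$$

Also $n(t)\le|A|$. By (1), $d(a,r)\le\ell$ for every $a\in A$, so (3) shows that $n(t)=0$ for $t\ge\ell$. Splitting the integral at $\ell/|A|$ bounds it by $\ell+\ell\ln|A|+8\ell$. ■

### 2.3 Algorithm for Partly Connected Terminals

We now allow arbitrary values $y_a$, and give each terminal a prize $\pi(a)\ge0$. We seek a connected set whose prize exceeds its weight by nearly $\sum_a\pi(a)y_a$.

Assume that $x$ supports $y$, and that rationals $B>0$, $N\ge2$ and $0<\varepsilon\le1/2$ are given, with

$$w\cdot x\le B,\qquad \sum_a y_a\le N,\qquad d(r,v)+w(v)\le B\ \text{ for every node } v. \tag{4}$$

Put $I=\lceil\log_2N\rceil$ and $\tau_i=2^{i-I}B$. Let $c$ be the least integer with $(2/3)^c\le\varepsilon/I$. Then $c\ge2$ and $c=O(\ln(I/\varepsilon))$.

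As in the method of Goemans and Williamson [GW95], terminals spend their prizes on growing regions. Here the fractional solution decides when a region may grow. If much of a terminal's flow could leave through heavy nodes nearby, the terminal stops and waits for one of those nodes to be opened. The decision to open a node is made by a pessimistic estimator, in the sense of [Rag88].

Each terminal with $y_a>0$ holds an *account* with balance $b_a$, initially $\pi(a)$. When an account *applies* for stage $i$, it is *admitted* if $b_a\ge23\tau_i$, and this fee is deducted. Otherwise it is *closed* and its balance is lost. An account may also *wait* with a list $L_a$ of ordinary nodes.

The *value* of an account is 0 if it is closed, $b_aF_a(x(L_a))$ if it is waiting, and $b_ay_a$ otherwise, where

$$F_a(X)=y_a\bigl(1-(1+X/y_a)^{-c}\bigr).$$

Stage $i$ uses node weights $w_i$ and the corresponding distances $d_i$.

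**Initialization:** Set $w_0=w$. Every account applies for stage 0.

**Stage $i$, for $i=0,\dots,I$:**

1. Each account $a$ admitted to stage $i$ with $d_i(a,r)\le\tau_i$ is *settled*. It keeps its balance and takes no further part.

2. For each other account $a$ admitted to stage $i$, let
$$\mathrm{Ball}(a)=\{v: d_i(a,v)+w_i(v)\le2\tau_i\}.$$
Scan these accounts in non-increasing order of $y_a$. *Keep* an account if its ball is disjoint from those of the accounts already kept in this stage. Otherwise, transfer its balance to one of those accounts whose ball it meets, and close it.

3. For each kept account $a$, let
$$L_a=\{v: d_i(a,v)\le\tau_i,\ w_i(v)>\tau_i\}.$$
If $x(L_a)\ge y_a/2$, then $a$ waits with this list. Otherwise $\mathrm{Ball}(a)$ is *freed* and $a$ applies for stage $i+1$. Obtain $w_{i+1}$ from $w_i$ by setting the weights in all freed balls to 0.

4. Take in turn each node $v$ with $\tau_i<w(v)\le2\tau_i$. Let $W$ be the set of waiting accounts, from this stage or an earlier one, that have $v$ on their lists. If $W\ne\emptyset$, do whichever of the following leaves the larger total value.
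   - *Open* $v$. Transfer all balances in $W$ to a member with the largest $y_a$, and close the others. That member stops waiting and applies for stage $i+1$.
   - *Skip* $v$. Delete it from all lists.

By (4), every account admitted to stage $I$ is settled. A node that is put on a list in stage $i$ has weight in $(\tau_i,\tau_I]$, so it is treated in Step 4 of one of the stages $i,\dots,I-1$. An account that is still waiting at the end therefore has an empty list and value 0.

We first show that the settled accounts retain most of the value. We then show that the fees pay for connecting them.

**Lemma 2.1** *The settled accounts have total balance at least $(1-\varepsilon)\sum_a\pi(a)y_a-(46c+115)B$.*

**Proof:** The total value starts at $\sum_a\pi(a)y_a$. At the end it is at most the total settled balance, because $y_a\le1$. Steps 1 and 2 do not decrease it. An application by $a$ for stage $i$ decreases it by at most $23\tau_iy_a$, whether or not it succeeds. There are four sources of loss.

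*Initial applications.* These lose at most $23\tau_0N\le23B$.

*Starting to wait.* If $X\ge y_a/2$, then $F_a(X)\ge(1-\varepsilon/I)y_a$. So in each of the stages $0,\dots,I-1$, the accounts that start to wait lose at most a fraction $\varepsilon/I$ of the current total value.

*Applications in Step 3.* Suppose that $a$ applies in Step 3 of stage $i$. Then $d_i(a,r)>\tau_i$. On any $a$–$r$ path, take the shortest initial segment of interior nodes whose $w_i$-weight exceeds $\tau_i$. Every node $v$ of this segment has $d_i(a,v)\le\tau_i$. The segment therefore either meets $L_a$ or lies in $\mathrm{Ball}(a)$. By (1),

$$y_a\le x(L_a)+\frac1{\tau_i}\sum_{v\in \mathrm{Ball}(a)}w_i(v)x_v .$$

Since $x(L_a)<y_a/2$, the loss is at most

$$46\tau_iy_a\le92\sum_{v\in\mathrm{Ball}(a)}w_i(v)x_v.$$

The balls freed in one stage are disjoint, and their nodes have weight 0 in all later stages. These losses thus total at most $92B$.

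*Step 4.* Let $y^*=\max_{a\in W}y_a$ and $\theta=\min\{1,cx_v/y^*\}$. The better choice is at least as good as opening $v$ with probability $\theta$. Leaving aside the application, this random choice gives the accounts of $W$ expected value

$$\sum_{a\in W}b_a\bigl[\theta y^*+(1-\theta)F_a(X_a-x_v)\bigr],\qquad\text{where } X_a=x(L_a).$$

We claim that each bracket is at least $F_a(X_a)$. If $\theta=1$, this holds because $F_a\le y_a\le y^*$. Otherwise write $F=F_a(X_a-x_v)$. The function $F_a$ is concave and satisfies $F_a'\le c(1-F_a/y_a)$. The bracket equals

$$F+cx_v(1-F/y^*)\ \ge\ F+cx_v(1-F/y_a)\ \ge\ F+x_vF_a'(X_a-x_v)\ \ge\ F_a(X_a).$$

The expected loss from the application is at most $\theta y^*\cdot46\tau_i\le46c\,w(v)x_v$. Each node is treated at most once, so Step 4 loses at most $46cB$ in all.

Since $(1-\varepsilon/I)^I\ge1-\varepsilon$, the lemma follows. ■

**Lemma 2.2** *In polynomial time we can construct a connected set $H\ni r$ such that $\pi(H)-w(H)$ is at least the total settled balance minus $12B$.*

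**Proof:** Call $(a,i)$ an *entry* if account $a$ was admitted to stage $i$. Its *balance* is that of $a$ just after the fee was paid.

We arrange the entries in a forest by following their balances. A settled entry has parent $r$. The balance of any other entry is passed on, possibly pooled with others, until the account holding it next applies for a stage. If that application succeeds, the resulting entry is the parent. If it fails or never occurs, there is no parent. By induction on the stage:

> (∗) The balance of an entry, which is non-negative, equals the total prize of the terminals of the stage 0 entries in its subtree, minus the total fee of all entries in its subtree.

The *hub* of an entry $(a,i)$ is $v$ if the entry arose from opening $v$, and is $a$ otherwise. The hub of $r$ is $r$. We need two facts.

(a) *A path of $w_i$-weight at most $2\tau_i$, ends included, joins $a$ to the hub of $(a,i)$.* If the hub is an opened node $v$, then $w(v)\le\tau_i$. Moreover $d_i(a,v)\le\tau_i$, since $v$ was put on the list of $a$ in an earlier stage and weights only decrease.

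(b) *If $(a,i)$ has a parent with hub $z$, then $d_i(a,z)\le5\tau_i$.* This is clear for a settled entry. Otherwise, let $a'$ be the kept account that holds its balance after Step 2 of stage $i$. Then $d_i(a,a')\le4\tau_i$, and $a'$ has weight 0. Either $z=a'$, or $z$ was put on the list of $a'$ in stage $i$.

We now go through the stages in reverse, choosing a set $U_i$ of stage $i$ entries and a connected set $H_i$. Let $K_i$ consist of $r$ and the terminals and hubs of all entries in $U_i\cup\dots\cup U_I$. We will maintain $K_i\subseteq H_i$. Start with $H_{I+1}=K_{I+1}=\{r\}$.

Given $H_{i+1}$, let $U_i'$ consist of the stage $i$ entries whose balls were freed and meet $H_{i+1}$. Let $U_i''$ consist of the stage $i$ entries whose parent is $r$ or an entry already chosen. Put $U_i=U_i'\cup U_i''$.

First we pay for the freed balls. In the subgraph induced by $H_{i+1}$, identify the nodes lying in each ball of $U_i'$ to a single node. Mark these nodes, and also the nodes of $K_{i+1}$ outside the balls. Take a minimal tree $T$ containing all marked nodes. Its unmarked nodes have degree at least 2, so the degrees of its marked nodes sum to at most $2(|U_i'|+|K_{i+1}|)$.

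Retain the nodes of $T$ outside the balls; on these, $w_i=w_{i+1}$. For each $(a,i)\in U_i'$, add a shortest path from $a$ to every end of an edge of $T$ that lies in $\mathrm{Ball}(a)$, and to every node of $K_{i+1}$ in $\mathrm{Ball}(a)$. In all there are at most $2|U_i'|+3|K_{i+1}|$ such paths. Each has $w_i$-weight at most $2\tau_i$, ends included. The result is a connected set containing $K_{i+1}$ and the terminals of $U_i'$.

Next, use (b) to join the terminal of each entry of $U_i''$ to the hub of its parent, which is already present. Then use (a) to join the terminal of each entry of $U_i$ to its own hub. This gives $H_i$, and

$$w_i(H_i)\le w_{i+1}(H_{i+1})+\tau_i\bigl(11|U_i|+6|K_{i+1}|\bigr).$$

We have $|K_{i+1}|\le1+2\sum_{j>i}|U_j|$, as well as $\sum_{i<j}\tau_i<\tau_j$ and $\sum_{i\le I}\tau_i<2B$. Summing over $i$, the set $H=H_0$ satisfies

$$w(H)\le12B+\sum_i23\tau_i|U_i| .$$

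The last sum is the total fee of the chosen entries. Every child of a chosen entry is chosen, so the chosen entries form a disjoint union of full subtrees. These include the subtrees of all settled entries. The terminals of $U_0$ lie in $H$. By (∗), $\pi(H)$ is at least the total fee of the chosen entries plus the total settled balance. ■

All the numbers in the procedure are rationals of polynomial length. Since $46c+127\le110c$ for $c\ge2$, the two lemmas give the following.

**Theorem 2.2** *If $x$ supports $y$ and (4) holds, then in polynomial time we can find a connected set $H\ni r$ with*

$$\pi(H)-w(H)\ \ge\ (1-\varepsilon)\sum_a\pi(a)y_a-110\,cB .$$

## 3 Approximation Algorithms

### 3.1 Meeting a Quota with Surplus

Theorem 2.2 lets us meet a quota that the fractional solution slightly exceeds. We use the familiar device of bracketing the quota between two Lagrange multipliers [Gar96, CRW04, MR07]. Constant factors do no harm at this point.

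**Lemma 3.1** *Suppose that $x$ supports $y$ and that (4) holds. Let $p'$ be non-negative integer profits on the terminals, and let $u$ be a positive integer with $(1-\varepsilon)\sum_ap'(a)y_a\ge u$. Then in polynomial time we can find a connected set containing $r$ with profit at least $u$ and weight at most $(1100c+1)B$.*

**Proof:** Put $D=110cB$ and $\lambda_j=2^jD/u$. Let $S_0=\{r\}$. For $j\ge1$, let $S_j$ be the set given by Theorem 2.2 for the prizes $\lambda_jp'$. For every $j\ge0$,

$$w(S_j)\le D+\lambda_j\bigl(p'(S_j)-u\bigr). \tag{5}$$

Once $2^j>u$, inequality (5) forces $p'(S_j)>u-1$, and so $p'(S_j)\ge u$. Take the first $j$ with $p'(S_j)\ge u$, and put

$$q=u-p'(S_{j-1})>0,\qquad P=p'(S_j\setminus S_{j-1})\ge p'(S_j)-u+q\ge q.$$

By (5), $w(S_{j-1})+\lambda_{j-1}q\le D$ and $w(S_j)\le D+\lambda_jP$. Therefore

$$\frac qP\,w(S_j)\le D+2\lambda_{j-1}q\le3D.$$

From now on count only the profit outside $S_{j-1}$. It suffices to connect $q$ units of it to $r$ with weight at most $9D+B$. If a single terminal has profit at least $q$, its shortest path to $r$ will do.

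Otherwise, root a spanning tree of $S_j$ at $r$; the terminals in it are leaves. While the tree has profit at least $q$, take a deepest node $v$ whose subtree has profit at least $q$. This node is not a terminal, and each of its child subtrees has profit less than $q$. Remove a group of child subtrees with total profit in $[q,2q)$.

If $z\ge1$ groups are removed in all, then $P<2qz+q\le3qz$. The groups are disjoint, so the lightest has weight at most $3q\,w(S_j)/P\le9D$. Add to it its node $v$ and a shortest path from $v$ to $r$. By (4), these weigh at most $B$ together. ■

### 3.2 $(\ln k+O(\ln\ln k))$-Approximation Algorithm for Minimization Problem

Consider an instance of the *Quota* problem in which $m$ nodes have positive profit. Put

$$h=\max\{3,\min\{Q,m\}\},\qquad \varepsilon=1/\lceil\ln h\rceil,\qquad N=2h .$$

With these values, $c=O(\ln\ln h)$.

Try every ordinary node as the neighbor of $r$, and every finite value of $d(r,v)+w(v)$, with $v$ ordinary, as a *radius* $\rho$. For each choice run the following steps, and return the lightest feasible set found.

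1. Delete all nodes $v$ with $d(r,v)+w(v)>\rho$. If the remaining profit is less than $Q$, abandon this choice. Otherwise, if $\rho=0$, take all remaining ordinary nodes and omit the steps below.

2. Minimize $w\cdot x$, subject to the conditions that $x$ supports $y$ and $\sum_ap(a)y_a=Q$.

3. Put $\bar x=x/(1-\varepsilon)$ and $\bar y_a=\min\{1,y_a/(1-\varepsilon)\}$. Let $A=\{a:\bar y_a=1\}$. If $A\ne\emptyset$, connect it to $r$ by applying Theorem 2.1 to $(\bar x,\bar y)$.

4. Let $u=Q-p(A)$. If $u>0$, apply Lemma 3.1 to $(\bar x,\bar y)$ with $B=\max\{\rho,w\cdot\bar x\}$, where $p'$ is 0 on $A$ and equals $p$ elsewhere.

5. Take the ordinary nodes of the sets found in Steps 3 and 4.

**Theorem 3.1** *For non-negative node weights, the above is a deterministic polynomial time $(\ln h+O(\ln\ln h))$-approximation algorithm for the Quota problem.*

**Proof:** If a node survives Step 1, so does every node on its shortest path to $r$. The remaining graph is thus connected, and its distances from $r$ are unchanged.

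Terminals have profit at least 1, so $\sum_ay_a\le\min\{Q,m\}\le h$. Hence $|A|\le\sum_a\bar y_a\le2h$. Since $\bar x$ supports $\bar y$, the hypotheses of Theorem 2.1 and condition (4) hold. Furthermore,

$$(1-\varepsilon)\sum_ap'(a)\bar y_a=\sum_{a\notin A}p(a)y_a\ge Q-p(A)=u,$$

so Lemma 3.1 applies. The sets found in Steps 3 and 4 both contain $r$, and their union has profit at least $Q$. Removing the added leaves gives a feasible solution of the original instance.

Let $S^*$ be optimal. Consider the choice in which $r$ is attached to a node of $S^*$ and $\rho=\max_{v\in S^*}(d(r,v)+w(v))$. Then $\rho\le\mathrm{OPT}$, and $S^*$ survives Step 1. If $\rho=0$, we return a set of weight 0.

Otherwise, let $x$ be the indicator of $S^*$, and let $y_a$ be a suitable common value on the terminals attached to $S^*$ and 0 elsewhere. This pair is feasible in Step 2. So the optimal pair has $w\cdot x\le\mathrm{OPT}$, and $B\le2\,\mathrm{OPT}$. Step 3 costs at most

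$$\frac{\ln(2h)+9}{1-\varepsilon}\,\mathrm{OPT}\le(\ln h+10)(1+2\varepsilon)\,\mathrm{OPT}\le(\ln h+22)\,\mathrm{OPT}.$$

Step 4 costs at most $(2200c+2)\,\mathrm{OPT}=O(\ln\ln h)\,\mathrm{OPT}$. ■

The same proof applies when the solution must contain a specified node: attach $r$ to that node only. Taking unit profits and recalling Theorem 1.1, we have the main result.

**Corollary 3.1** *For $k\ge3$ and non-negative node weights, the Connected k-Subgraph minimization problem can be approximated within $\ln k+O(\ln\ln k)$ in deterministic polynomial time. Unless P = NP, the coefficient of $\ln k$ cannot be reduced.*

### 3.3 The Prize-Collecting Problem

In the prize-collecting version there is no quota. The solution must contain a specified node $v_0$, and a penalty $\pi(v)\ge0$ is paid for each node left out. The following is the guarantee of [KSS13], with their factor $O(\log n)$ sharpened.

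**Corollary 3.2** *Suppose that the node weights are non-negative and that at most $h$ nodes have positive penalty, where $h\ge3$. For some $\alpha=\ln h+O(\ln\ln h)$, we can find in polynomial time a connected set $S\ni v_0$ such that every connected set $S^*\ni v_0$ satisfies*

$$w(S)+\alpha\,\pi(V\setminus S)\le\alpha\bigl(w(S^*)+\pi(V\setminus S^*)\bigr),$$

*where $V$ is the set of all nodes.*

**Proof:** Move the penalties to terminals and attach $r$ to $v_0$. Define $\varepsilon$, $N$ and $c$ from $h$ as in Section 3.2. Put $\alpha_0=\ln h+22+220c$ and $\alpha=\alpha_0+110c$.

For each radius $\rho$, delete the nodes beyond it. If $\rho=0$, take all that remain. Otherwise minimize

$$\alpha_0\,w\cdot x+\alpha\sum_a\pi(a)(1-y_a)$$

over all $x$ supporting $y$, with $y_a=0$ for deleted terminals. Run Step 3. Then apply Theorem 2.2 to $(\bar x,\bar y)$ with $B=\rho+2\,w\cdot x$, using prize $\alpha\pi(a)$ outside $A$ and 0 on $A$. The union $S$ of the two sets satisfies

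$$w(S)+\alpha\,\pi(V\setminus S)\le\alpha_0\,w\cdot x+\alpha\sum_a\pi(a)(1-y_a)+110c\rho .$$

Return the candidate for which the left side is least. Given $S^*$, consider its radius $\rho\le w(S^*)$. If $\rho=0$, the candidate contains $S^*$ and has weight 0. Otherwise $S^*$ is feasible for the linear program, so the right side is at most $(\alpha_0+110c)\,w(S^*)+\alpha\,\pi(V\setminus S^*)$. ■

## 4 Summary

Assuming P ≠ NP, the best polynomial time approximation ratio for the *Connected k-Subgraph* minimization problem with non-negative weights is $(1+o(1))\ln k$. To first order, choosing $k$ nodes and connecting them is therefore no harder to approximate than covering $k$ elements. The same leading term is achievable for quotas and for penalties. We have made no attempt to optimize the constant in the lower order term.

Two questions remain. First, we do not know whether the ratio $\ln k+O(1)$ can be achieved. Our additive term arises because Theorem 2.2 must limit its loss at each of about $\log_2k$ scales. Second, our results do not determine the approximation threshold of the maximization problem in [HP94]. The exchange of the two objectives described there preserves optimal solutions, but not approximation ratios.
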